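# The Communication Cost of Sparse Regression Beyond the $\ell_2$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax risk of distributed sparse linear regression in every $\ell_q$ norm, $2\le q\le\infty$, over protocols with arbitrarily many rounds. Suppose that $N=mn$ observations are split across $m$ machines, which exchange $B\gtrsim mp\log^2p$ bits in total. For an $s$-sparse signal and a well-conditioned Gaussian design of unknown covariance, in sufficiently high dimension $p$, the risk is, up to constant factors,
$$s^{1/q}\sqrt{\frac{\log p}{N}}+\frac{s\log p}{\sqrt{N\,n_B}},\qquad n_B=\min\{N,\ n+B/p+s\log p\}.$$
The requirement of $s^2\log p$ samples per machine, which is avoidable for $\ell_2$ error, is therefore a real barrier for sup-norm estimation and for selecting the large coefficients. Below it, matching the centralized rate costs as many bits as shipping $s^2\log p$ observations to one machine, and this can be a constant fraction of the data set. Interaction does not reduce this cost.

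## 1 Introduction

Consider the sparse linear model
$$y=\langle x,\beta\rangle+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\quad \epsilon\sim\mathcal N(0,\sigma^2),\tag{1.1}$$
where $\epsilon$ is independent of $x$, the vector $\beta\in\mathbb R^p$ has at most $s$ nonzero entries, and $\Sigma$ is unknown. Each of $m$ machines holds $n$ independent observations, and $N=mn$. The aim of distributed estimation is to be as accurate as a centralized procedure while exchanging only a few $p$-dimensional vectors per machine.

Wang, Kolar, Srebro and Zhang (2016) achieved this in the $\ell_1$ and $\ell_2$ norms. Their method takes gradients from all machines and curvature from the master alone. Their guarantee needs $n\gtrsim s^2\log p$, and they asked whether this requirement can be lowered while communication stays low. For $\ell_2$ error and well-conditioned designs it can, since gradient methods then converge geometrically (Agarwal et al., 2012; Jain et al., 2014).

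However, sparse models are also fitted to find out which variables matter. An $\ell_2$ bound only identifies coefficients of size $\sqrt{s\log p/N}$. A centralized procedure with $N\gtrsim s^2\log p$ finds every coefficient larger than a constant times $\sqrt{\log p/N}$.

The main contribution of this paper is to show that this finer accuracy has an unavoidable price, and to compute the price up to constants. The lower bound applies to all protocols, with no restriction on rounds, messages or local computation. A matching procedure combines global gradients with curvature learned from a small reference sample.

We use the blackboard model. The machines take turns writing bits that everyone can read. Each bit may depend on the writer's data, the earlier bits, and public or private randomness. The board and the public randomness determine who writes next and when to stop. A *$B$-bit protocol* writes at most $B$ bits in total. Machine 1, the master, then produces an output from the board and its own data. Master–worker algorithms are a special case.

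**Notations** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|v\|_{(k)}$ is the $\ell_2$ norm of the $k$ entries of $v$ that are largest in magnitude. The operator $\mathsf H_k$ keeps these entries and sets the rest to zero. The standard Gaussian measure on $\mathbb R^\nu$ is $\gamma_\nu$, or just $\gamma$. Densities are taken with respect to $\gamma$, and $\operatorname{Ent}(f)=\int f\log f\,d\gamma$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\kappa$ and $\alpha$ in Assumptions 3.1 and 3.2. In particular, they do not depend on $q$. Throughout,
$$\lambda=\sqrt{\frac{\log p}{N}},\qquad n_B=\min\Big\{N,\ n+\frac Bp+s\log p\Big\},\qquad \Delta_B=\frac{s\log p}{\sqrt{Nn_B}}.$$

### 1.1 Overview of main results

Let $R_q(B)$ be the minimax $\ell_q$ error of $B$-bit protocols, and let $R_q^{\rm cen}$ be the centralized minimax error. Suppose that $N\gtrsim s\log p$, $s^2N\le p^{1-\alpha}$ and $B\gtrsim mp\log^2p$. We prove that $R_q(B)\asymp s^{1/q}\lambda+\Delta_B$, and consequently
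$$\frac{R_q(B)}{R_q^{\rm cen}}\asymp1+\sqrt{\frac{n_q^*}{n+B/p+s\log p}},\qquad n_q^*=\min\{N,\ s^{2-2/q}\log p\}.\tag{1.2}$$
This has three consequences.

- **The $s^2\log p$ barrier is real.** For sup-norm error, the local sample size $n$ and the bit budget $B$ enter only through $n+B/p$. Once the gradients are paid for, forwarding observations is an optimal use of further bits.
- **Substantial compression can be impossible.** If $s\log p\le n$ and $N\le s^2\log p$, then coming within a factor $A$ of the centralized sup-norm error takes $\Omega(Np/A^2)$ bits whenever $m\ge CA^2$. The data matrix has $Np$ entries.
- **The cost comes from treating all coordinates at once.** Any one prespecified coefficient can be estimated at its centralized rate with $O(mp\log^2p)$ bits, for every $n$.

| Target | Threshold $n^*$ | Bits if $n\gtrsim n^*$ | Bits if $n+m\log^2p+s\log p\ll n^*$ |
|---|---|---|---|
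| $\ell_2$ error (known) | none | $O(mp\log^2p)$ | – |
| One given coefficient | none | $O(mp\log^2p)$ | – |
| $\ell_q$ error, $2<q<\infty$ | $s^{2-2/q}\log p$ | $O(mp\log^2p)$ | $\Theta(ps^{2-2/q}\log p)$ |
| $\ell_\infty$ error, selection | $s^2\log p$ | $O(mp\log^2p)$ | $\Theta(ps^2\log p)$ |

Table 1: Total communication for matching the centralized rate when $N\ge s^2\log p$.

### 1.2 Related Work

Lee et al. (2015) averaged debiased lasso estimators (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and obtained sup-norm error $\lambda+s\log p/n$ in one round. Wang et al. (2016) and Jordan et al. (2019) introduced iterative surrogate losses. Yu et al. (2021) built simultaneous confidence intervals on these iterates, assuming a sparse $\Sigma^{-1}$ and a local sample size above the cube of the sparsity. Li et al. (2022) studied regression from marginal statistics and a reference panel. Their debiased estimator, analyzed for a sparse column of $\Sigma^{-1}$, has a bias term resembling $\Delta_B$. Their lower bounds concern estimators that see only those summaries. None of these results limits what a general protocol can do.

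Communication lower bounds for estimation were developed by Zhang et al. (2013) and Braverman et al. (2016), and for general $\ell_q$ losses by Acharya et al. (2020). For sparse regression, Braverman et al. obtain $\Omega(m\min\{n,p\})$ bits by a reduction from mean estimation. To our knowledge, no earlier bound for model (1.1) exceeds the cost $mp$ of a single exchange of gradients. The multi-round bounds of Arjevani and Shamir (2015) restrict the form of the algorithm and do not cover randomly partitioned data.

The closest lower bound is that of Dagan and Shamir (2018) for finding one correlated pair of variables. Its Gaussian version assumes $n\gtrsim p^6$. Here $n\ll p$, and about $s$ correlations must stay hidden together with $s$ regression signals.

Our hard distributions are those that Cai and Guo (2017) used for one fixed coefficient in the centralized problem, except that we also hide the position of that coefficient. Lemma 3.6 uses the direct-sum method (Bar-Yossef et al., 2004), and passes from information to rectangles in the spirit of Kerenidis et al. (2015). Hypercontractivity was used for two-party correlation testing by Sahasranand and Tyagi (2020). The main new ingredient is Lemma 3.7, whose proof combines hypercontractivity with a PAC-Bayesian argument (Catoni, 2007).

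The algorithm borrows hard thresholding with relaxed sparsity (Jain et al., 2014), stochastic Neumann series (Agarwal et al., 2017), and covariance estimation from two independent quantizations (Dirksen et al., 2022).

## 2 Methodology

The procedure computes a pilot estimator with optimal $\ell_2$ error and then corrects it. It uses $s$ and a constant $\kappa$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Put $\vartheta=1-\kappa^{-2}$. Let $k_0$ be a sufficiently large constant multiple of $s$, and let $d=k_0+s$.

Set aside a reference sample $\mathcal D_3$ of size
$$r=\lfloor\min\{N,\ n+B/p\}/C_1\rfloor,$$
where $C_1\ge3$ is a large constant. If $r\le n$, take it from the master's data. Split the other observations into sets $\mathcal D_1,\mathcal D_2$ of size at least $N/4$, and define the negative gradients
$$g_l(b)=\frac1{|\mathcal D_l|}\sum_{(x,y)\in\mathcal D_l}x\,(y-\langle x,b\rangle),\qquad l=1,2.$$
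Each machine sends its part of this sum, with entries clipped to $[-p^4,p^4]$ and rounded to multiples of $p^{-4}$. This yields an approximation $\hat g_l(b)$ using $O(mp\log p)$ bits.

For each $x$ in $\mathcal D_3$, the master obtains two independent randomized roundings $x',x''\in\mathbb Z^p$. Each coordinate is rounded independently and without bias to a neighboring integer, so $\mathbb E[x'x''^\top]=\Sigma$. Workers send these integers in signed unary code. The protocol outputs zero if this would take more than $B/2$ bits.

The master uses these vectors to approximate $\Sigma^{-1}u$ for a unit vector $u$. Fix a level $k\ge1$. Let $r_t=\lfloor(1-\vartheta)\vartheta^tr\rfloor$, and let $T$ be the first $t\ge0$ with $r_t<k\log p$. For $t<T$, let $\hat\Sigma_t$ be the average of $x'x''^\top$ over a fresh batch of $r_t$ reference points. Starting from $u_0=u$, compute
$$u_{t+1}=\arg\min\big\{\|v\|_2:\ \|v-(I-\hat\Sigma_t/\kappa)u_t\|_{(k)}\le\eta_t\big\},\qquad w_u=\frac1\kappa\sum_{t<T}u_t,\tag{2.1}$$
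where $\eta_t=C_2\vartheta^{t/2}\sqrt{k\log p/r}$. This is a Neumann series in which every term is shrunk. The shrinkage prevents noise from accumulating, and no sparsity of $\Sigma^{-1}$ is needed.

Finally, let $\mathcal U_k$ be a set of at most $(5p)^k$ unit vectors, each $k$-sparse, such that
$$\|v\|_{(k)}\le2\max_{u\in\mathcal U_k}\langle u,v\rangle\quad\text{for all }v.\tag{2.2}$$
A union of $1/2$-nets over all supports has this property.

> **Algorithm 1:** Gradient correction with a reference sample.
>
> **Pilot.** From $b_0=0$, run $b_{t+1}=\mathsf H_{k_0}(b_t+\hat g_1(b_t)/\kappa)$ for $\lceil C\log N\rceil$ rounds. Call the result $\tilde\beta$. If $r<d\log p$, output $\tilde\beta$.
>
> **Workers.** Send the local parts of $\hat g_2(\tilde\beta)$ and the rounded reference points.
>
> **Master.** Compute $w_u$ by (2.1) at level $d$ for all $u\in\bigcup_{k\le d}\mathcal U_k$. Find a $d$-sparse $\hat\delta$ such that
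> $$|\langle u,\hat\delta\rangle-\langle w_u,\hat g_2(\tilde\beta)\rangle|\le C_3(\lambda\sqrt k+\Delta_B)\quad\text{for all }k\le d,\ u\in\mathcal U_k.\tag{2.3}$$
> Output $\hat\beta=\tilde\beta+\hat\delta$, taking $\hat\delta=0$ if there is no solution.

The last step takes time exponential in $s$. For $q=2$ it can be omitted. For $q=\infty$ it can be replaced by
$$\hat\beta_i=\tilde\beta_i+\langle w_{e_i},\hat g_2(\tilde\beta)\rangle,\qquad i\in[p],\tag{2.4}$$
with (2.1) run at level $k=1$. At that level the minimization is soft thresholding, so this version runs in polynomial time.

## 3 Theoretical Results

We now state the main theorem. Complete proofs are in the Appendix.

**Assumption 3.1.** *The data follow (1.1) with parameters in*
$$\Theta=\{(\beta,\Sigma,\sigma):\ \|\beta\|_0\le s,\ \|\beta\|_2\le N,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \sigma\le1\},$$
*where $\kappa\ge2$ is fixed.*

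The bound on $\|\beta\|_2$ serves only to limit the number of rounds and the range of the transmitted numbers.

**Assumption 3.2.** *For a fixed $\alpha\in(0,1)$ and a sufficiently large $C_0=C_0(\kappa,\alpha)$,*
$$s\ge2,\qquad N\ge C_0\,s\log p,\qquad s^2N\le p^{1-\alpha}.$$

In particular $p\ge C_0$, so $p$ may be taken as large as we need.

Define $R_q(B)$ as the infimum of all $R$ for which some $B$-bit protocol satisfies $\sup_\Theta\mathbb P(\|\hat\beta-\beta\|_q>R)\le1/4$. Define $R_q^{\rm cen}$ in the same way for estimators that see all $N$ observations.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For every $B\ge mp$ and $q\in[2,\infty]$,*
$$R_q(B)\ge c\left(s^{1/q}\sqrt{\frac{\log p}N}+\frac{s\log p}{\sqrt{Nn_B}}\right).$$

*(ii) If $B\ge C_0mp\log^2p$, then Algorithm 1 uses at most $B$ bits and $O(\log N)$ rounds. With probability at least $1-C/p$, simultaneously for all $q\in[2,\infty]$,*
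$$\|\hat\beta-\beta\|_q\le C\left(s^{1/q}\sqrt{\frac{\log p}N}+\frac{s\log p}{\sqrt{Nn_B}}\right).$$
*For $q=\infty$, the same holds for the polynomial-time version (2.4).*

Part (i) remains true if every machine is given, free of charge, all $N$ responses and the first $\lfloor p/2\rfloor$ columns of the design. It also remains true if $\Sigma$ and $\Sigma^{-1}$ are known to have at most $s$ nonzero entries per row. Both facts are visible in the proof.

**Corollary 3.4.** *Under the conditions of Theorem 3.3(ii), $R_q^{\rm cen}\asymp s^{1/q}\lambda+s\log p/N$, and (1.2) holds for all $q\in[2,\infty]$.*

### 3.1 Sketch of Proof

For the lower bound, let $M=\lfloor p/2\rfloor$, $k=s-1$ and $a=(\rho,\tau)^\top$, where
$$\rho^2=c_0\frac{\log p}{n_B},\qquad\tau^2=c_0\frac{\log p}N,\tag{3.1}$$
and $c_0\le1/8$ is a small constant. Since $N\ge n_B\ge s\log p$, we have $k\|a\|_2^2\le1/4$.

Under the null $\mathbb P_0$, all coordinates of $(x,y)$ are independent standard Gaussians, so $\beta=0$. An alternative $\mathbb P_{h,S}$ is indexed by a *hub* $h\in\{M+1,\dots,2M\}$ and a set $S\subset[M]$ of $k$ *leaves*. The covariates other than $x_h$ are independent standard Gaussians, and given them,
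$$(x_h,y)^\top\sim\mathcal N\Big(a\sum_{i\in S}x_i,\ I_2-k\,aa^\top\Big).$$
Then $\Sigma=I+\rho(e_h1_S^\top+1_Se_h^\top)$ has spectrum in $[1/2,3/2]$. Also $\mathbb E[xy]=\tau1_S$ and $\mathbb Ey^2=1$. Solving $\Sigma\beta=\tau1_S$ gives
$$\beta=\frac{\tau1_S-k\rho\tau\,e_h}{1-k\rho^2},\qquad|\beta_h|\ge\frac{c_0}2\Delta_B.\tag{3.2}$$
These parameters lie in $\Theta$. The hub has a coefficient of order $\Delta_B$, yet it is uncorrelated with the response. Let $\bar{\mathbb P}$ be the law of the whole data set when $(h,S)$ is drawn uniformly.

**Proposition 3.5.** *Suppose Assumption 3.2 holds, $B\ge mp$, and $c_0=c_0(\alpha)$ is small enough. Then every $B$-bit protocol with a binary output satisfies*
$$\bar{\mathbb P}(\text{accept})\ge\mathbb P_0(\text{accept})-1/20.$$

A protocol that knew $h$ could estimate $\beta_h$ cheaply (Corollary 4.2). A protocol that knew $S$ could look for $h$ by correlating every variable with $\sum_{i\in S}x_i$. The proof must therefore use the uncertainty in both.

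Let $U\in\mathbb R^{N\times M}$ consist of the first $M$ columns $U_1,\dots,U_M$ of the design, and let $Y\in\mathbb R^N$ be the responses. Write $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$ for column $h$, divided among the machines.

A *soft rectangle* is a function $\prod_{j=1}^mG_j(v_j)$ with measurable factors $0\le G_j\le1$. Let $\mathcal T(W)$ be the class of measurable functions $\Phi(U,Y,v)\in[0,1]$ such that, for each $(U,Y)$, the function $\Phi(U,Y,\cdot)$ is a finite nonnegative combination of soft rectangles with total weight at most $e^W$. The dependence on $(U,Y)$ is unrestricted.

The first lemma uses the uncertainty in $h$ to divide the budget by $p$.

**Lemma 3.6.** *Consider a deterministic $B$-bit protocol with a binary output, and let $W_0=\lceil100((B+1)/M+2m)\rceil$. There are functions $\Phi_h\in\mathcal T(2W_0)$ such that, when $\Phi_h$ is evaluated at $U$, $Y$ and column $h$,*
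$$\mathbb E_{h,S}\Phi_h\le\mathbb P_{h,S}(\text{accept})\ \text{ for all }h,S,\qquad\frac1M\sum_h\mathbb E_0\Phi_h\ge\mathbb P_0(\text{accept})-\frac1{100}.$$

For an integer $t\ge0$ with $t\|a\|_2^2<1$, define a law $Q_t^a$ of $(U,Y,v)$ as follows. The matrix $U$ is standard Gaussian, and $I_1,\dots,I_t$ are independent and uniform on $[M]$. The $N\times2$ matrix $(v,Y)$ equals $(\sum_{l\le t}U_{I_l})a^\top$ plus independent noise with rows $\mathcal N(0,I_2-t\,aa^\top)$. Under $Q_0=Q_0^a$, all entries are independent.

The second lemma shows that one hidden leaf has a polynomially small effect on $\mathcal T(W)$.

**Lemma 3.7.** *For every $\eta\in(0,1)$ there are $c\in(0,1/4]$ and $M_0$ with the following property. Suppose that $M\ge M_0$, $\log M\le N\le M$ and $W\ge n+\log M$. Let $a=(\rho,\tau)^\top$ be any vector with positive entries such that*
$$\|a\|_2^2\le1/2,\qquad\rho^2\min\{W,N\}\le c\log M,\qquad\tau^2N\le c\log M.$$
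*Then every $\Phi\in\mathcal T(W)$ satisfies $\mathbb E_{Q_1^a}\Phi\ge\mathbb E_{Q_0}\Phi-M^\eta\sqrt{N/M}$.*

Here $N\rho^2$ may be far larger than $\log M$, in which case $Q_0$ and $Q_1^a$ are nearly singular. It is the product structure that makes the lemma true. Because $\mathcal T(W)$ is invariant under shifts that depend on $U$, we can apply the lemma to one leaf after another, and this gives Proposition 3.5.

The upper bound rests on two further lemmas.

**Lemma 3.8.** *Under Assumptions 3.1 and 3.2, $\|\tilde\beta-\beta\|_2\le C\sqrt s\,\lambda$ with probability at least $1-C/p$.*

**Lemma 3.9.** *Suppose Assumptions 3.1 and 3.2 hold and $k\log p\le r\le N$. Let $\mathcal U$ be a fixed set of at most $p^{3k}$ unit vectors. With probability at least $1-1/p$, the vectors (2.1) at level $k$ satisfy*
$$\|w_u\|_2\le\kappa\quad\text{and}\quad\|\Sigma w_u-u\|_{(k)}\le C\sqrt{k\log p/r}\qquad\text{for all }u\in\mathcal U.$$

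The second bound involves the population covariance. This is what allows $w_u$ to be applied to a gradient computed from other observations.

## 4 Illustrative Examples

Assumptions 3.1 and 3.2 are in force throughout this section.

### 4.1 Sup-norm Estimation

Suppose $n\ge s\log p$ and $C_0mp\log^2p\le B\le np$. Theorem 3.3 gives
$$R_\infty(B)\asymp\sqrt{\frac{\log p}N}\left(1+s\sqrt{\frac{\log p}n}\right).$$
Up to constants, $s\sqrt{\log p/n}$ is the contraction factor in the analysis of Wang et al. (2016). Their condition $n\gtrsim s^2\log p$ is thus necessary and sufficient for sup-norm error of order $\lambda$ on this whole range of budgets. Interaction reduces the bias term $s\log p/n$ in the bound of Lee et al. (2015) by a factor $\sqrt m$, and no protocol in this range can reduce it further.

### 4.2 Variable Selection and Simultaneous Inference

Say that a protocol *selects at level $t$* if, for all parameters in $\Theta$, its output $\hat S$ satisfies
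$$\{i:|\beta_i|\ge t\}\subseteq\hat S\subseteq\operatorname{support}(\beta)$$
with probability at least $3/4$. Small nonzero coefficients may be present, and they may be missed. This differs from exact support recovery under a lower bound on all nonzero coefficients, which the term $\Delta_B$ in our lower bound does not concern.

**Corollary 4.1.** *Let $B\ge C_0mp\log^2p$.*

*(a) The infimum of the levels at which a $B$-bit protocol can select is of order $\lambda+\Delta_B$.*

*(b) Suppose a $B$-bit protocol outputs intervals for $\beta_1,\dots,\beta_p$ with simultaneous coverage at least $0.95$ over $\Theta$. Then, even at $(\beta,\Sigma,\sigma)=(0,I,1)$, some interval has length at least $c\Delta_B$ with probability at least $0.85$.*

### 4.3 A Single Coefficient

**Corollary 4.2.** *For each $i\in[p]$ there is a protocol with $O(mp\log^2p)$ bits and $O(\log N)$ rounds such that, with probability at least $0.9$,*
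$$|\hat\beta_i-\beta_i|\le C\Big(\frac1{\sqrt N}+\frac{s\log p}N\Big).$$

This is the centralized minimax confidence interval length of Cai and Guo (2017), and it is attained with no condition on $n$. Checking a named variable is therefore cheap even when finding that variable requires a constant fraction of the data.

## 5 Conclusion and Discussion

We obtained the minimax $\ell_q$ risk of distributed sparse regression up to constants, for all $q\ge2$ and unrestricted interaction. The number of observations that must be local, or paid for at order $p$ bits each, grows with $q$ and reaches $s^2\log p$ for the sup norm.

Several questions remain. Some lower bound on the dimension is necessary: when $p\le N/2$, distributed gradient descent computes the least squares estimator, whose sup-norm error is of order $\lambda$. We have not determined the rate for $N\ll p\lesssim s^2N$, nor for budgets below order $mp\log^2p$. For $2<q<\infty$ our optimal estimator takes exponential time, and we do not know whether the threshold $s^{2-2/q}\log p$ can be attained efficiently.

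## A Appendix

We use the following standard facts.

- **(F1)** $\mathbb P(\chi^2_\nu>2\nu+3t)\le e^{-t}$ for $t>0$.
- **(F2)** Bernstein's inequality (Vershynin, 2018). Consider an average of $r$ independent copies of a product of two random variables, each of sub-Gaussian norm at most 1. With probability at least $1-2e^{-t}$, it is within $C(\sqrt{t/r}+t/r)$ of its mean.
- **(F3)** The Gibbs variational inequality: $\int fg\,d\gamma\le\operatorname{Ent}(f)+\log\int e^g\,d\gamma$ for every density $f$.
- **(F4)** Hypercontractivity (Nelson, 1973). For $t\in(0,1)$, let $K_t(v,\cdot)$ be the density of $\mathcal N(tv,(1-t^2)I)$. Then $H(z)=\int F(v)K_t(v,z)\,d\gamma(v)$ satisfies $\|H\|_{L^{1+b}(\gamma)}\le\|F\|_{L^{1+t^2b}(\gamma)}$ for all $b>0$.
- **(F5)** Contraction with an offset (Meir and Zhang, 2003). Let $\varepsilon_i$ be independent uniform signs, let $\omega_i\ge0$ be fixed, and let $\zeta$ be $L$-Lipschitz. For arbitrary bounded functions $A$ and $g_i$,
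$$\mathbb E\sup_\theta\Big\{A(\theta)+\sum_i\varepsilon_i\omega_i\zeta(g_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{A(\theta)+L\sum_i\varepsilon_i\omega_ig_i(\theta)\Big\}.$$

All suprema below over uniformly bounded densities may be restricted to countable $L^1$-dense subsets, so they are measurable.

### A.1 Proof of Lemma 3.6

*Proof.* Let the master write its decision on the board. The transcript $\Pi$ then takes at most $2^{B+1}$ values.

Fix $(U,Y)$, and let $V_j$ be the part of the remaining columns held by machine $j$. Each bit depends only on the writer's data and the earlier bits. Hence the event $\{\Pi=\pi\}$ has the form $\bigcap_j\{V_j\in A_{\pi,j}\}$. Put $P_\pi=\prod_j\gamma(A_{\pi,j})$, and discard transcripts with $P_\pi=0$. For a standard Gaussian $V_j$, define
$$f_{\pi,h,j}(v_j)=\frac{\mathbb P(V_j\in A_{\pi,j}\mid\text{column $h$ of $V_j$ equals }v_j)}{\gamma(A_{\pi,j})},\qquad F_{\pi,h}(v)=\prod_jf_{\pi,h,j}(v_j).$$
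Under $\mathbb P_0$, the function $F_{\pi,h}$ is the density of column $h$ given $(U,Y)$ and $\Pi=\pi$.

Moreover, $P_\pi F_{\pi,h}(v)$ is the probability of $\pi$ given $(U,Y,v)$. This is true under both $\mathbb P_0$ and $\mathbb P_{h,S}$, because under both laws the other columns are standard Gaussian and independent of $(U,Y,v)$.

Under $\mathbb P_0$, given $(U,Y)$ and $\pi$, the law of $(V_1,\dots,V_m)$ has relative entropy $\log(1/P_\pi)$ with respect to $\gamma$. Relative entropy with respect to a product measure is superadditive, so $\sum_h\operatorname{Ent}(F_{\pi,h})\le\log(1/P_\pi)$. For uniform $h$ it follows that
$$\mathbb E_0\sum_j\operatorname{Ent}(f_{\Pi,h,j})\le(B+1)/M.$$

Define the levels $\ell_j=\lceil(\log f_{\pi,h,j}(v_j))_+\rceil$. Since $t\log t\ge-1$, every density satisfies $\int f(\log f)_+\,d\gamma\le\operatorname{Ent}(f)+1$. Hence $\mathbb E_0\sum_j\ell_j\le(B+1)/M+2m$. By Markov's inequality, $\sum_j\ell_j\le W_0$ with probability at least $0.99$. The functions
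$$\Phi_h(U,Y,v)=\sum_{\pi\text{ accepting}}P_\pi F_{\pi,h}(v)\,\mathbf 1\Big\{\sum_j\ell_j\le W_0\Big\}$$
therefore take values in $[0,1]$ and satisfy both inequalities of the lemma.

Finally,
$$F_{\pi,h}\,\mathbf 1\Big\{\sum_j\ell_j\le W_0\Big\}=\sum_{l\in\mathbb Z_{\ge0}^m,\ \|l\|_1\le W_0}e^{\|l\|_1}\prod_j\big(e^{-l_j}f_{\pi,h,j}\mathbf 1\{\ell_j=l_j\}\big).$$
Each product is a soft rectangle, and there are at most $2^{W_0+m}\le e^{W_0}$ terms. Since $\sum_\pi P_\pi\le1$, the total weight in $\Phi_h$ is at most $e^{2W_0}$. □

### A.2 Proof of Lemma 3.7

*Proof.* Expectations are under $Q_0$ unless stated otherwise. Put
$$\varrho=\frac\rho{\sqrt{1-\tau^2}},\qquad z_i=\frac{U_i-\tau Y}{\sqrt{1-\tau^2}},$$
and let $z_{ij}\in\mathbb R^n$ be the block of $z_i$ belonging to machine $j$. Note that $\varrho^2\le2\rho^2$.

Under $Q_1^a$, given $I_1=i$, the vectors $v$ and $Y$ are independent standard Gaussians. Given also $(v,Y)$, the column $U_i$ has law $\mathcal N(\rho v+\tau Y,(1-\rho^2-\tau^2)I)$. Therefore
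$$\frac{dQ_1^a}{dQ_0}=\frac1M\sum_{i=1}^MK_\tau(Y,U_i)\,K_\varrho(v,z_i).\tag{A.1}$$
Given $(v,Y)$, the summands are independent with mean one. Each has unconditional second moment $(1-\|a\|_2^2)^{-N}\le e^{2N\|a\|_2^2}$.

If $W\ge N$, this gives $\mathbb E|dQ_1^a/dQ_0-1|\le M^{2c-1/2}$, which proves the lemma. From now on $W<N$. Then $\varrho^2W\le2c\log M$, and both $\varrho^2$ and $\tau^2$ are at most $2c\le1/2$.

**Step 1: reduction to a uniform law of large numbers.** Let $\mathcal F$ be the class of products $F=\prod_jf_j(v_j)$ of densities such that $F$ and all $f_j$ are bounded by $e^{2W}$. Define
$$H_F(z)=\int F(v)K_\varrho(v,z)\,d\gamma(v),\qquad L_F=\frac1M\sum_iK_\tau(Y,U_i)H_F(z_i),\qquad Z=\sup_{F\in\mathcal F}(1-L_F).$$

Fix $(U,Y)$ and write $\Phi=\sum_lc_lG_l$, with soft rectangles $G_l$ and $\sum_lc_l\le e^W$. The terms with $\int G_l\,d\gamma<e^{-2W}$ contribute at most $e^{-W}\le1/M$ to $\int\Phi\,d\gamma$. Every other $G_l$ belongs to $\mathcal F$ after normalization. By (A.1) and $\int\Phi\,d\gamma\le1$,
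$$\mathbb E_{Q_1^a}\Phi\ge\mathbb E_{Q_0}\Phi-1/M-\mathbb EZ_+.\tag{A.2}$$

The constant function $1$ belongs to $\mathcal F$, so $Z_+\le Z+|1-L_1|$. The second moment computation above gives $\mathbb E|1-L_1|\le M^{c-1/2}$. Also $Z\le1$, and $\mathbb P(\|Y\|_2^2>5N)\le1/M$ by (F1).

It thus suffices to bound the expectation of $Z$ for a fixed $Y$ with $\|Y\|_2^2\le5N$. We condition on such a $Y$ in Steps 2–5. We will use the identity
$$\mathbb E\big[K_\tau(Y,U_i)\,\varphi(z_i)\big]=\int\varphi\,d\gamma_N,\tag{A.3}$$
valid for every bounded $\varphi$.

**Step 2: truncation.** In dimension $\nu$,
$$\log K_t(v,z)=\frac{t\langle v,z\rangle-t^2(\|v\|_2^2+\|z\|_2^2)/2}{1-t^2}-\frac\nu2\log(1-t^2).$$
For $t^2\le1/2$, its absolute value is at most $2t|\langle v,z\rangle|+t^2(\|v\|_2^2+\|z\|_2^2+\nu)$.

Let $z$ have either of the laws $\gamma_\nu$ and $\mathcal N(tv,(1-t^2)I)$. With probability at least $1-3M^{-4}$,
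$$|\langle v,z\rangle|\le t\|v\|_2^2+\|v\|_2\sqrt{8\log M},\qquad\|z\|_2^2\le2\|v\|_2^2+4\nu+24\log M.$$
Put $\Gamma=M^{C_*\sqrt c}$ for a large absolute constant $C_*\ge12$, and take $c$ small enough that $\Gamma\le M$. For both laws of $z$, we have shown that
$$t^2(\|v\|_2^2+\nu+\log M)\le50c\log M\quad\Longrightarrow\quad\mathbb P\big(K_t(v,z)\notin[\Gamma^{-1},\Gamma]\big)\le3M^{-4}.\tag{A.4}$$

First apply (A.4) with $(t,v,\nu)=(\tau,Y,N)$. The weights $\omega_i=\min\{K_\tau(Y,U_i),\Gamma\}$ then satisfy
$$\mathbb E\big[K_\tau(Y,U_i)-\omega_i\big]\le3M^{-4}.\tag{A.5}$$

Next, for a density $f\le e^{2W}$ on $\mathbb R^n$, define
$$h_f(z)=\int f(v)\min\{K_\varrho(v,z),\Gamma\}\,d\gamma_n(v).$$
By (F1), the set $\{\|v\|_2^2>20W\}$ has $f$-probability at most $e^{2W-6W}\le M^{-4}$. Outside this set, (A.4) applies with $t=\varrho$ and $\nu=n$. This is where the smallness of the local sample is used. We obtain
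$$\int h_f\,d\gamma_n\ge1-4M^{-4},\qquad\gamma_n\Big\{h_f<\frac1{2\Gamma}\Big\}\le8M^{-4}.\tag{A.6}$$
The first bound uses (A.4) with $z\sim\mathcal N(\varrho v,(1-\varrho^2)I)$. The second uses (A.4) with $z\sim\gamma_n$ and Markov's inequality: if $h_f(z)<1/(2\Gamma)$, then $\{v:K_\varrho(v,z)<1/\Gamma\}$ has $f$-probability greater than $1/2$.

Finally, let $F\in\mathcal F$ and $b=c^{-1/2}\ge1$. Since $\int F^{1+\varrho^2b}\,d\gamma\le e^{2W\varrho^2b}$, (F4) gives
$$\int H_F\mathbf 1\{H_F>\Gamma\}\,d\gamma\le\Gamma^{-b}e^{2W\varrho^2b(1+b)}\le M^{8-C_*}\le M^{-4}.\tag{A.7}$$

**Step 3: a Lipschitz minorant of $H_F$.** Let $\psi(t)=\log\max\{t,1/(4\Gamma)\}$. Let $\chi$ equal $1$ on $(-\infty,1/(4\Gamma)]$, equal $0$ on $[1/(2\Gamma),\infty)$, and be linear in between. Both functions are $4\Gamma$-Lipschitz. The function $E(t)=\min\{e^t,\Gamma\}$ is $\Gamma$-Lipschitz. For $z\in\mathbb R^N$ with blocks $z^{(1)},\dots,z^{(m)}$, set
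$$\varphi_F(z)=E\Big(\sum_j\psi\big(h_{f_j}(z^{(j)})\big)\Big)-\Gamma\sum_j\chi\big(h_{f_j}(z^{(j)})\big).$$

The kernel $K_\varrho$ factorizes over machines, so $\prod_jh_{f_j}\le H_F$. If some $h_{f_j}<1/(4\Gamma)$, then $\varphi_F\le0$. Otherwise the first term of $\varphi_F$ equals $\min\{\prod_jh_{f_j},\Gamma\}$. Hence
$$\min\Big\{\prod_jh_{f_j},\Gamma\Big\}-\Gamma\sum_j\mathbf 1\Big\{h_{f_j}<\frac1{2\Gamma}\Big\}\le\varphi_F\le\min\{H_F,\Gamma\}.$$
By (A.3), (A.5), (A.6), (A.7) and $m,\Gamma\le M$,
$$\mathbb E[\omega_i\varphi_F(z_i)]\ge1-(4m+1+8m\Gamma+3\Gamma)M^{-4}\ge1-16M^{-2}.$$
Since $L_F\ge M^{-1}\sum_i\omega_i\varphi_F(z_i)$, symmetrization over the independent columns $U_i$ yields
$$\mathbb EZ\le16M^{-2}+2\mathcal R,\qquad\mathcal R=\mathbb E\sup_{F\in\mathcal F}\frac1M\sum_i\varepsilon_i\omega_i\varphi_F(z_i).\tag{A.8}$$

**Step 4: splitting across machines.** For a $4\Gamma$-Lipschitz function $\zeta$, let
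$$\mathcal S(\zeta)=\mathbb E\sup_{F\in\mathcal F}\sum_j\frac1M\sum_i\varepsilon_i\omega_i\,\zeta\big(h_{f_j}(z_{ij})\big).$$
Applying (F5) to $E$ gives $\mathcal R\le\Gamma\mathcal S(\psi)+\Gamma\mathcal S(-\chi)$.

Every $F\in\mathcal F$ has $\sum_j\operatorname{Ent}(f_j)=\operatorname{Ent}(F)\le2W$. For $\mu>0$, add the nonnegative quantity $4\Gamma\mu\,(2W-\sum_j\operatorname{Ent}(f_j))$ inside the supremum defining $\mathcal S(\zeta)$. Then maximize over each $f_j$ separately, and apply (F5) with the entropy term as the offset. This gives
$$\mathcal R\le8\Gamma^2\Big(2W\mu+\sum_jJ_j(\mu)\Big),\qquad J_j(\mu)=\mathbb E\sup_f\Big\{\frac1M\sum_i\varepsilon_i\omega_ih_f(z_{ij})-\mu\operatorname{Ent}(f)\Big\},\tag{A.9}$$
where $f$ ranges over densities on $\mathbb R^n$ bounded by $e^{2W}$.

**Step 5: one machine.** Fix $j$. For $v\in\mathbb R^n$, put
$$X_i(v)=\varepsilon_i\omega_i\big(\min\{K_\varrho(v,z_{ij}),\Gamma\}-1\big),\qquad\bar X=\frac1M\sum_iX_i.$$
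The term $M^{-1}\sum_i\varepsilon_i\omega_i$ has mean zero and does not depend on $f$. Hence
$$J_j(\mu)=\mathbb E\sup_f\Big\{\int f\bar X\,d\gamma-\mu\operatorname{Ent}(f)\Big\}.$$

For fixed $v$, the variables $X_i(v)$ are independent, centered and bounded in absolute value by $\Gamma^2$. With $\varsigma=\varrho^2(\|v\|_2^2+n)$, a Gaussian integral gives
$$\int K_\varrho(v,z)^2\,d\gamma_n(z)=(1-\varrho^4)^{-n/2}\exp\Big(\frac{\varrho^2\|v\|_2^2}{1+\varrho^2}\Big)\le e^\varsigma.$$
Using $\omega_i^2\le\Gamma K_\tau(Y,U_i)$ and (A.3), we get
$$\mathbb EX_i(v)^2\le\Gamma\min\{\Gamma^2,e^\varsigma-1\}\le2\Gamma^3\varrho^2(\|v\|_2^2+n).$$

Choose
$$\xi=\frac W{\Gamma^2}\sqrt{\frac MN},\qquad\theta=\frac{2\Gamma^3\varrho^2\xi^2}M=\frac{2\varrho^2W}\Gamma\cdot\frac WN.$$
Since $W<N\le M$, we have $\xi\Gamma^2\le M$. Since $2\varrho^2W\le4c\log M\le\Gamma$, we have $\theta\le W/N\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now gives, for every $v$,
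$$\mathbb E\exp\big(\xi\bar X(v)-\theta(\|v\|_2^2+n)\big)\le1.$$
By (F3) and Jensen's inequality,
$$\mathbb E\sup_f\Big\{\int f\,\big(\xi\bar X-\theta(\|v\|_2^2+n)\big)\,d\gamma-\operatorname{Ent}(f)\Big\}\le0.$$
Applying (F3) to $\|v\|_2^2/4$ shows that $\int f\|v\|_2^2\,d\gamma\le4\operatorname{Ent}(f)+2n$. Consequently
$$J_j(5/\xi)\le\frac{3\theta n}\xi\le\frac{3W}{m\xi}.$$

Substituting $\mu=5/\xi$ into (A.9), we obtain
$$\mathcal R\le104\,\Gamma^2W/\xi=104\,\Gamma^4\sqrt{N/M}.$$
Together with (A.8) and Step 1, this bounds the loss in (A.2) by an absolute constant times $\Gamma^4\sqrt{N/M}$. Choose $c$ so that $4C_*\sqrt c\le\eta/2$, and then choose $M_0$ large. □

### A.3 Proof of Proposition 3.5

*Proof.* By averaging over the random seeds, we may assume that the protocol is deterministic. Take $\Phi_h$ from Lemma 3.6, and put $W=2W_0+n+\log M$. Since $B\ge mp$, we have $\min\{W,N\}\le Cn_B$ with an absolute constant. Assumption 3.2 gives $\log M\le N\le M$.

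Fix $0\le t<k$ and condition on $I_1,\dots,I_t$. Then $w=\sum_{l\le t}U_{I_l}$ is a function of $U$. Write $I_2-t\,aa^\top=LL^\top$, with $L$ upper triangular and with positive diagonal. Change variables by
$$v=\rho w+L_{11}v'+L_{12}Y',\qquad Y=\tau w+L_{22}Y'.$$
Under $Q_t^a$, the triple $(U,Y',v')$ has law $Q_0$. Under $Q_{t+1}^a$ it has law $Q_1^{a'}$, where $a'=L^{-1}a$ has entries
$$\rho'=\frac\rho{\sqrt{(1-t\tau^2)(1-t\rho^2-t\tau^2)}},\qquad\tau'=\frac\tau{\sqrt{1-t\tau^2}}.$$
Since $t\|a\|_2^2\le1/4$, we have $\rho'^2\le2\rho^2$ and $\tau'^2\le2\tau^2$. By (3.1), $a'$ satisfies the conditions of Lemma 3.7 with $\eta=\alpha/4$, provided $c_0$ is small enough.

For fixed $(U,Y')$, the vector $Y$ is fixed, and $v$ is a coordinatewise affine function of $v'$. Such a map preserves soft rectangles. Hence $\Phi_h$, viewed as a function of $(U,Y',v')$, still belongs to $\mathcal T(W)$. Apply Lemma 3.7, average over the indices, and sum over $t$:
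$$\mathbb E_{Q_k^a}\Phi_h\ge\mathbb E_{Q_0}\Phi_h-kM^{\alpha/4}\sqrt{N/M}\ge\mathbb E_0\Phi_h-2p^{-\alpha/4}.$$

The indices $I_1,\dots,I_k$ are distinct except with probability at most $k^2/M\le p^{-\alpha}$. Conditioned on their being distinct, $Q_k^a$ is the law of $(U,Y,v)$ under $\mathbb P_{h,S}$ with $S$ uniform. Averaging over $h$ and using Lemma 3.6,
$$\bar{\mathbb P}(\text{accept})\ge\mathbb P_0(\text{accept})-\tfrac1{100}-3p^{-\alpha/4}.$$
For large $C_0$, the total loss is at most $1/20$. □

### A.4 Proof of Lemma 3.8

*Proof.* We first bound the effect of thresholding. Let $z\in\mathbb R^p$, let $S$ be the support of $\beta$, and let $J$ be the set of coordinates kept by $\mathsf H_{k_0}(z)$. Then
$$\mathsf H_{k_0}(z)-\beta=(z-\beta)_{J\cup S}-z_{S\setminus J}.$$
Each entry of $z$ on $S\setminus J$ is no larger in magnitude than any entry on $J\setminus S$. The latter set has at least $k_0-s$ elements, and $z=z-\beta$ on it. Hence
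$$\|\mathsf H_{k_0}(z)-\beta\|_2\le\Big(1+\sqrt{\tfrac s{k_0-s}}\Big)\|z-\beta\|_{(d)}.$$

Let $\hat\Sigma$ be the average of $xx^\top$ over $\mathcal D_1$. By (F2) and (2.2), with probability at least $1-C/p$,
$$\|g_1(\beta)\|_{(d)}\le C\sqrt d\,\lambda,\qquad\|(\hat\Sigma-\Sigma)v\|_{(d)}\le C\sqrt d\,\lambda\|v\|_2\quad\text{for all $d$-sparse }v.$$
By (F1), we may also assume that $\|x\|_2^2\le5\kappa p$ and $\epsilon^2\le p$ for all observations. On this event no clipping occurs while $\|b_t-\beta\|_2\le2N$, and rounding changes the gradient by at most $1/p$ in $\ell_2$ norm.

We have $b+g_1(b)/\kappa-\beta=(I-\hat\Sigma/\kappa)(b-\beta)+g_1(\beta)/\kappa$ and $\|I-\Sigma/\kappa\|_{\rm op}\le\vartheta$. Therefore
$$\|b_{t+1}-\beta\|_2\le\Big(1+\sqrt{\tfrac s{k_0-s}}\Big)\Big((\vartheta+C\sqrt d\,\lambda)\|b_t-\beta\|_2+C\sqrt d\,\lambda\Big).$$
Choose first $k_0/s$ and then $C_0$ so large that the coefficient of $\|b_t-\beta\|_2$ is at most $(1+\vartheta)/2$. By induction the error stays below $2N$. After $C\log N$ rounds it is at most $C\sqrt s\,\lambda$. □

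### A.5 Proof of Lemma 3.9

*Proof.* Given $x$, the rounding errors are independent, centered and bounded by 1. So $\langle x',v\rangle$ and $\langle x'',v\rangle$ have sub-Gaussian norm at most $C\|v\|_2$ for every fixed $v$.

The vector $u_t$ is independent of batch $t$. Apply (F2) conditionally on the earlier batches, and take a union bound over $u\in\mathcal U$, over the net $\mathcal U_k$, and over the $T\le p$ steps. Since $r_t\ge k\log p$ for $t<T$, with probability at least $1-1/p$,
$$\|(\hat\Sigma_t-\Sigma)u_t\|_{(k)}\le C\|u_t\|_2\sqrt{k\log p/r_t}\qquad\text{for all }u\in\mathcal U,\ t<T.$$

Let $A=I-\Sigma/\kappa$, and suppose inductively that $\|u_t\|_2\le\vartheta^t$. Because $r_t\ge(1-\vartheta)\vartheta^tr/2$, the vector $Au_t$ is feasible in (2.1) when $C_2$ is large. Thus
$$\|u_{t+1}\|_2\le\|Au_t\|_2\le\vartheta^{t+1},\qquad\|u_{t+1}-Au_t\|_{(k)}\le2\eta_t.$$
It follows that $\|w_u\|_2\le\kappa^{-1}/(1-\vartheta)=\kappa$. Moreover,
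$$\Sigma w_u-u=\sum_{t<T}(I-A)u_t-u_0=-u_T+\sum_{t<T}(u_{t+1}-Au_t).$$
The definition of $T$ gives $\vartheta^T\le Ck\log p/r\le C\sqrt{k\log p/r}$. Summing the geometric sequence $\eta_t$ finishes the proof. □

### A.6 Proof of Theorem 3.3

*Proof of (i).* Suppose a $B$-bit protocol has $\ell_q$ error at most $R<c_0\Delta_B/4$ with probability at least $3/4$, for all parameters in $\Theta$. Let the master accept when $\|\hat\beta\|_\infty\le R$. Then $\mathbb P_0(\text{accept})\ge3/4$, while (3.2) gives $\bar{\mathbb P}(\text{accept})\le1/4$. This contradicts Proposition 3.5, so $R_q(B)\ge c_0\Delta_B/4$.

The other term is the classical centralized bound. Take $\Sigma=I$ and $\sigma=1$. Since $s^2\le p$, there is a family of at least $e^{cs\log p}$ subsets of $[p]$, each of size $s$, whose pairwise symmetric differences have size at least $s/2$ (Massart, 2007, Lemma 4.10). The corresponding vectors $\beta=c'\lambda1_S$ are at $\ell_q$ distance at least $c'\lambda s^{1/q}/2$ from one another. The Kullback–Leibler divergences between their data distributions are at most $c'^2s\log p$.

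For small $c'$, Fano's inequality shows that no procedure identifies a uniformly drawn $S$ with probability $1/2$. Hence $R_q(B)\gtrsim s^{1/q}\lambda$. □

*Proof of (ii).* The gradient rounds use $O(mp\log p\log N)$ bits, which is at most $B/2$.

If $r\le n$, the reference sample costs nothing. Otherwise $n<B/p$, so $r\le2B/(C_1p)$. The unary codes have total length at most $2\sum_{x\in\mathcal D_3}(\|x\|_1+3p)$. By the Cauchy–Schwarz inequality and (F1), this is at most $Crp$ with probability at least $1-e^{-p}$. For large $C_1$, we have $Crp\le B/2$.

If $r<d\log p$, then $n_B\lesssim s\log p$, so $\Delta_B\gtrsim\sqrt s\,\lambda$. In this case the claim follows from Lemma 3.8.

Assume now that $r\ge d\log p$, so that $r\asymp n_B$. Let $\delta=\beta-\tilde\beta$, which is $d$-sparse. Work on the events of Lemma 3.8 and of Lemma 3.9 at level $d$, with $\mathcal U=\bigcup_{k\le d}\mathcal U_k$. Then $\|\delta\|_2\le C\sqrt s\,\lambda\le1$. Decompose
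$$\langle w_u,g_2(\tilde\beta)\rangle-\langle u,\delta\rangle=\langle w_u,g_2(\tilde\beta)-\Sigma\delta\rangle+\langle\Sigma w_u-u,\delta\rangle.\tag{A.10}$$
The second term is at most $\|\Sigma w_u-u\|_{(d)}\|\delta\|_2\le C\Delta_B$ in absolute value.

The sample $\mathcal D_2$ is independent of $\delta$ and of the vectors $w_u$. Given these, the first term is a centered average of the products $\langle w_u,x\rangle(\langle x,\delta\rangle+\epsilon)$. By (F2), with probability at least $1-1/p$, its absolute value is at most $C\lambda\sqrt k$ for all $k\le d$ and $u\in\mathcal U_k$. As in A.4, replacing $g_2$ by $\hat g_2$ adds at most $\kappa/p$. Hence $\delta$ satisfies (2.3) when $C_3$ is large.

The error $e=\hat\beta-\beta=\hat\delta-\delta$ is $2d$-sparse. By (2.2) and (2.3), $\|e\|_{(k)}\le4C_3(\lambda\sqrt k+\Delta_B)$ for $k\le d$. Since $\|e\|_{(2d)}\le\sqrt2\|e\|_{(d)}$, we get, with $C_4=6C_3$,
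$$\|e\|_{(k)}\le C_4(\lambda\sqrt k+\Delta_B)\qquad\text{for all }k\le2d.$$

Let $k$ be the number of entries of $e$ that exceed $2C_4\lambda$ in magnitude. Then $2C_4\lambda\sqrt k\le\|e\|_{(k)}$, which forces $\lambda\sqrt k\le\Delta_B$. These entries therefore have $\ell_2$ norm at most $2C_4\Delta_B$. For every $q\ge2$, it follows that
$$\|e\|_q\le2C_4\Delta_B+2C_4\lambda(2d)^{1/q}.$$

For the version (2.4), use Lemma 3.9 at level 1 with $\mathcal U=\{e_1,\dots,e_p\}$. The first term of (A.10) is at most $C\lambda$ in absolute value for all $i$. The second is at most
$$\|\Sigma w_{e_i}-e_i\|_\infty\|\delta\|_1\le C\sqrt{\log p/r}\cdot s\lambda\le C\Delta_B.\qquad\square$$

### A.7 Proof of Corollary 3.4

*Proof.* A centralized estimator is a protocol with $m=1$ and $n=N$. Theorem 3.3 therefore gives
$$R_q^{\rm cen}\asymp s^{1/q}\lambda+\frac{s\log p}N\asymp\frac{s\log p}{\sqrt{Nn_q^*}}.$$
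Since $n_B\le N$, it also gives $R_q(B)\asymp R_q^{\rm cen}+\Delta_B$. The ratio is thus of order $1+\sqrt{n_q^*/n_B}$. Because $n_q^*\le N$, removing the cap $N$ from the definition of $n_B$ changes this by at most a factor of 2. □

### A.8 Proof of Corollary 4.1

*Proof.* (a) Let $R$ be the sup-norm bound in Theorem 3.3(ii). The set $\{i:|\hat\beta_i|>R\}$ selects at level $3R$.

Conversely, suppose a protocol selects at a level $t\le c_0\Delta_B/2$. Accepting when $\hat S=\emptyset$ then contradicts Proposition 3.5, by (3.2). Selection at a level $t\le c'\lambda$ would identify the support in the Fano family of A.6, which is also impossible.

(b) Let $t=c_0\Delta_B/2$, and accept when all intervals lie inside $(-t,t)$. Coverage and (3.2) give $\bar{\mathbb P}(\text{accept})\le0.05$. Proposition 3.5 then gives $\mathbb P_0(\text{accept})\le0.1$. So, with $\mathbb P_0$-probability at least $0.85$, all intervals contain zero and one of them is not contained in $(-t,t)$. □

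### A.9 Proof of Corollary 4.2

*Proof.* Take $r=\lfloor N/3\rfloor$, leave $\mathcal D_3$ on the machines that hold it, and set $x'=x''=x$. Run (2.1) at level 1 for the single vector $u=e_i$.

Each product $\hat\Sigma_tu_t$ is a sum over machines, so it can be sent in one round in the same way as a gradient. There are $T=O(\log N)$ such rounds. The rounding error is at most $p^{-3}$ per coordinate, whereas $\eta_t\ge C_2/p$ for $t<T$. The proof of Lemma 3.9 therefore applies after enlarging $C_2$.

Define $\hat\beta_i$ by (2.4). In (A.10), the second term is at most $C\sqrt{\log p/N}\,\|\delta\|_1\le Cs\log p/N$ in absolute value. By (F2), the first is at most $C/\sqrt N$ with probability at least $0.95$. The remaining failure events have total probability at most $C/p$. □
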